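# Neural Controlled Differential Equations in the Dense Sampling Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural controlled differential equation is meant to compute a function of the process behind a time series, whatever the pattern of observations. We ask whether it does so as the observations become dense. For the original spline-driven model, on an Itô signal sampled at Poisson times, we find the limit exactly. The splines do not converge uniformly to the signal, yet on fully observed data the model converges to the intended answer. When values are missing at random, it converges instead to a stochastic differential equation with additional jumps, and the error in the Lévy area is Cauchy distributed. With observational intensity channels, even a constant signal produces such jumps. We then show that no linear shift-invariant scheme, applied channel by channel, is consistent. Finally we construct an online control path that is consistent for arbitrary asynchronous and signal-dependent sampling, with the optimal convergence exponent of 1/2.

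## 1 Introduction

Continuous-time models regard a time series as a set of glimpses of an underlying process. The hope is that the model will describe that process, and not the schedule on which it was measured. A predictor fitted in one hospital should mean the same thing in another, which records the same quantities at different times.

However, the model never sees the process. It sees a path built from the observations, and it may respond to artefacts of the construction.

### 1.1 Neural controlled differential equations

Kidger, Morrill, Foster and Lyons [1] interpolate each channel of the data by a natural cubic spline, with knots at that channel's observation times. The resulting path $X$ drives a neural controlled differential equation (Neural CDE)

$$z_t=z_0+\int_0^t f(z_s)\,\mathrm dX_s. \tag{1}$$

They regard $X$ as an approximation to the underlying process, and prove universal approximation on sets of time series for which $\|x\|_\infty(\min_i(t_{i+1}-t_i))^{-3}$ is bounded.

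This hypothesis excludes dense sampling, and so leaves open the question behind the construction. Fix $f$, and observe the process more and more often. Does $z$ converge to the response to the process itself? If so, we call the model *consistent*.

### 1.2 Contributions

We give three results. First, we identify the dense sampling limit of the model of [1] under Poisson sampling, and characterise the patterns of missing data for which it is consistent. Second, we show that the usual alternatives, including those of [2, 3], are also inconsistent on asynchronous data. Third, we introduce the *backtracking control*, which is online, uses every observation, has no tuning parameter, and is consistent at an essentially optimal rate.

## 2 Background

Let $B$ be a multidimensional Brownian motion on a filtered probability space with $\sigma$-field $\mathcal F$. The signal is the $\mathbb R^v$-valued Itô process

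$$Y_t=Y_0+\int_0^t\mu_s\,\mathrm ds+\int_0^t\sigma_s\,\mathrm dB_s,\qquad t\in[0,1].$$

Here $\mu$ and $\sigma$ are bounded and progressively measurable, the paths of $\sigma$ are $\nu$-Hölder for some $\nu\in(0,1/2]$, and $Y_0$, $\sigma_0$, $z_0$ are deterministic. We allow $\sigma=0$.

The vector field $f\colon\mathbb R^w\to\mathbb R^{w\times d}$ is smooth and bounded, with bounded derivatives of all orders. Tanh networks are an example. Its columns are $f_\alpha$, and their Lie brackets are $[f_\alpha,f_\beta]=Df_\beta f_\alpha-Df_\alpha f_\beta$. For a path $P$ we write $P_{s,t}=P_t-P_s$, and $P_I$ for the increment over an interval $I$.

The response to an Itô process $Z$ is the Stratonovich solution

$$z^\circ_t=z_0+\int_0^tf(z_s^\circ)\circ\mathrm dZ_s. \tag{2}$$

This is the limit of (1) for linearly interpolated, regularly spaced, fully observed data [4, 5]. It is therefore the only candidate for a limit independent of the sampling and interpolation.

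## 3 Method

Let the sample times form a Poisson process of rate $n$ on $(0,1)$. At each one we observe the channels in an independent copy of a random set $S\subseteq\{1,\dots,v\}$, the *mask*. The sample is independent of $\mathcal F$, and every channel is also observed at times $0$ and $1$. Write $q_a=\mathbb P(a\in S)>0$ and $q_{ab}=\mathbb P(a,b\in S)$.

Following [1], the control $X^n$ has $d=2v+1$ coordinates:

- time;
- for each channel $a$, the natural cubic spline $X^{n,a}$ through the observations of $Y^a$;
- for each channel $a$, an intensity coordinate $X^{n,\bar a}$. This is the natural cubic spline on the same knots, taking the value $j/(nq_a)$ at knot $j=0,1,\dots$.

The intended limit is $Z_t=(t,Y_t,t,\dots,t)$. A model without intensity is the case $f_{\bar a}=0$. Let $z^n$ solve (1) with control $X^n$.

### 3.1 The dense sampling limit

Among $n$ random times, some pairs lie at distance $u/n^2$ with $u$ of order one. The signal moves by about $\sqrt u/n$ across such a pair, so its apparent slope is $n/\sqrt u$. The spline follows this slope for a time of order $1/n$, and so overshoots by about $1/\sqrt u$. These spikes do not shrink as $n$ grows.

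**Theorem (Informal).** *The hidden state $z^n$ converges in law to the solution of (2) with additional jumps. Each jump is obtained by solving the CDE around a random closed loop, and the loops form an explicit Poisson process.*

The formal statement is Theorem B.8. The main difficulty is that the squared sizes of the loops are not summable. Their areas are controlled by a cancellation under time reversal.

### 3.2 Partially observed data

Channels with the same knots have spikes of the same shape. Their joint spike moves back and forth along a line, which a CDE cannot detect [6]. Channels that share a close pair, but not its neighbours, have spikes of different shapes, and these enclose area.

Call two channels *entangled* if $S$ contains both with positive probability, and also contains exactly one with positive probability. Dropping values independently at random entangles every pair of channels.

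**Theorem (Informal).** *For a nondegenerate signal, the model is consistent for every $f$ if and only if no two channels are entangled. If $a,b$ are entangled and $[f_a,f_b](z_0)\ne0$, then the output does not converge to any function of the signal.*

See Theorem C.2. Corollary C.3 computes the limiting errors. They are Cauchy for the area between two data coordinates, and $1/2$-stable for the area between two intensity coordinates.

### 3.3 Comparison to alternative interpolation schemes

Spikes are easily avoided, for example by linear interpolation. This does not restore consistency.

**Theorem (Informal).** *Apply any one linear shift-invariant scheme to each of two correlated Brownian channels. Then for some offset between two regular sampling grids, the model is inconsistent.*

See Theorem D.1. It covers linear, cubic spline, backward-difference Hermite and rectilinear controls, and kernel smoothers with bandwidth proportional to the grid spacing.

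### 3.4 The backtracking control

The remedy is to treat the channels jointly. Call the vector of latest observed values the *record*.

> When a channel is observed, move in a straight line back to the record as it stood when that channel was last observed. Then move in a straight line to the updated record.

This takes two line segments per observed value, and one stored record per channel.

**Theorem (Informal).** *Let each channel be observed at arbitrary stopping times, with gaps of at most $h$. Then the CDE driven by the backtracking control has error $o(h^{1/2-\varepsilon})$ in probability, for every $\varepsilon>0$.*

See Theorem E.2. The detour makes the area of the control an Itô sum, and Itô sums converge however the sampling times are chosen. No scheme can improve on the exponent $1/2$ [7].

## 4 Related work

Morrill et al. [2] compare control paths by measurability, smoothness, boundedness and injectivity, and introduce the Hermite and rectilinear controls. Walker et al. [3] extend the latter, and show that continuous injective embeddings preserve universality. These properties do not imply consistency. Gusev et al. [8] study what sparse samples reveal about a CDE whose input has bounded derivatives, and Serov et al. [9] replace splines by kernel smoothers.

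That approximations to Brownian motion can create a *drift* along Lie brackets goes back to McShane [10] and Sussmann [11]. Flint, Hambly and Lyons [12] obtain such a drift from a lag between channels; see also [13]. Theorem D.1 is an effect of this kind, and its point is that no choice of kernel removes it. Jumps in area appear in [14], and jumps that traverse a curve appear in [15], where the input is heavy-tailed. To our knowledge, it is new that interpolating a continuous signal can create them.

Cubic splines are known to diverge on badly graded meshes [16]. Joshi, Vardi and Srebro [17] show that close pairs of random points create spikes when ReLU networks interpolate noisy labels. Our spikes have the same origin.

The area of the backtracking control gives weight one half to each pair of overlapping observation intervals. This use of overlaps comes from the covariance estimator of Hayashi and Yoshida [18].

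## 5 Discussion

### 5.1 Limitations

**Clock resolution.** The spikes need knots at distance of order $n^{-2}$. They are absent if timestamps are coarsely rounded, or if knots are placed at row indices as in [2]. Our results therefore do not contradict the experiments of [1]. The bias of Section 3.3 survives both changes.

**Scope.** We fix a smooth vector field, solve the CDE exactly, and assume no measurement noise. Theorem E.2 treats time and data coordinates, but not observation counts. We report no experiments.

### 5.2 Future work

**Other schemes.** Theorem D.1 leaves open whether a nonlinear channel-by-channel scheme can be consistent at the optimal rate.

**Noisy data.** It would be useful to combine backtracking with local averaging, so as to tolerate measurement error.

## 6 Conclusion

On partially observed data, a Neural CDE can depend on the sampling pattern however dense the observations become. We have determined this dependence for the original model, shown that changing the interpolation kernel cannot remove it, and given an online control that does.

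# Supplementary material

Appendix A collects rough path estimates. Appendix B proves the limit theorem, and Appendix C draws its consequences. Appendix D treats linear schemes, and Appendix E treats backtracking.

## A Rough path estimates

Fix $p\in(2,3)$. Write $|\cdot|_q$ for $q$-variation, and $x\wedge y=x\otimes y-y\otimes x$. For a continuous path of bounded variation, or an Itô process, define

$$A^P_{s,t}=\tfrac12\int_s^tP_{s,u}\wedge\mathrm dP_u,\qquad \|P\|=|P|_p+|A^P|_{p/2}^{1/2},\qquad \rho(P,P')=|P-P'|_p+|A^P-A^{P'}|_{p/2}.$$

We use the following known facts, in which $Z$ is any Itô process with bounded coefficients.

**(F1)** On each set $\{\|P\|\le K\}$, the solution of $\mathrm dz=f(z)\,\mathrm dP$ is Lipschitz in $(z_0,P)$, from $\rho$ to the uniform norm. For $P=Z$ it is the Stratonovich solution. See [19] and [5, Chapters 10, 17].

**(F2)** If $P$ has total increment $\Delta$ and area $A$, then the terminal value of the solution is

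$$z_0+f\Delta+\tfrac12\sum_{\alpha,\beta}Df_\beta f_\alpha\Delta^\alpha\Delta^\beta+\sum_{\alpha<\beta}[f_\alpha,f_\beta]A^{\alpha\beta}+O(\|P\|^3),$$

with the fields evaluated at $z_0$ [5, Chapter 10].

**(F3)** By Young's inequality, $\rho(P+H,P)\le C|H|_{3/2}(1+|P|_p+|H|_{3/2})$ [5, Chapters 6, 9].

**(F4)** The polygon through the points $Z_{k/n}$ converges to $Z$ in $\rho$, in probability. The norm $\|\cdot\|$ of $Z$ on $[s,t]$ is $O(|t-s|^{1/2})$ in every $L^m$ [5, Chapter 14].

**(F5)** If $\Sigma$ is the sequence of partial sums of independent symmetric variables $a_i$, and $1<q<2$, then $\mathbb E|\Sigma|_q^q\le C\sum_i\mathbb E|a_i|^q$ [20].

**(F6)** If $F$ is adapted and càdlàg, and $g$ is a martingale, then the $p/2$-variation of $(s,t)\mapsto\int_s^tF_{s,u-}\,\mathrm dg_u$ has $L^m$ norm at most $C\big\||F|_p\big\|_{L^{2m}}\big\|\sup_t|g_{0,t}|\big\|_{L^{2m}}$ [21, Theorem 1.1 and (1.18)].

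**(F7)** The flow $\Xi_t$ of (2) from time $t$ to time $1$ is a diffeomorphism. Almost surely, the first two derivatives of $\Xi_t$ and $\Xi_t^{-1}$ are bounded uniformly in time and space. Also $\Xi_t^{-1}$ and $D\Xi_t\circ\Xi_t^{-1}$ are $1/p$-Hölder in $t$, uniformly in space [5, Chapter 11].

**Lemma A.1.** *Let $P,W$ be continuous paths of bounded variation. Partition their domain into intervals $J_k$, on each of which either $P$ is affine or $W=0$. Put*

$$\omega_k=\sup_{J_k}|W|+|W|_{1;J_k},\qquad e_k=\int_{J_k}W\wedge(\mathrm dP+\tfrac12\mathrm dW).$$

*Let $\omega=(\sum_k\omega_k^p)^{1/p}$, and let $e$ be the $p/2$-variation of the partial sums of the $e_k$. Then*

$$\rho(P+W,P)\le C(\omega+\omega^2+\omega|P|_p+e).$$

*Proof.* Take any dissection of the domain, and put $c_k=\omega_k(\omega_k+|P_{J_k}|)$. The intervals of the dissection that lie inside a single $J_k$ contribute in total at most $\omega_k^p$ to the first-level sum, and at most $Cc_k^{p/2}$ to the area sum.

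Each $J_k$ contains endpoints of at most four other intervals. For those intervals use $|W_{s,t}|\le|W_s|+|W_t|$, and the identity

$$A^{P+W}_{s,t}-A^P_{s,t}=\tfrac12P_{s,t}\wedge(W_s+W_t)-\tfrac12W_s\wedge W_t+\int_s^tW\wedge(\mathrm dP+\tfrac12\mathrm dW),$$

which follows by integration by parts. The last integral is a sum of consecutive $e_k$, plus two end pieces, each bounded by the corresponding $Cc_k$. Sum the $p/2$-th powers and apply Cauchy–Schwarz. ∎

## B The dense sampling limit

We first construct the limit. We then split $X^n$ into a bulk, which converges to $Z$, and spikes, which converge to loops.

### B.1 Natural cubic splines

A *gap* is an interval between consecutive knots. Let gap $j$ have length $h_j$ and difference quotient $\delta_j$. The slopes $D_j$ of the natural cubic spline at the knots solve

$$\lambda_jD_{j-1}+2D_j+(1-\lambda_j)D_{j+1}=3\lambda_j\delta_j+3(1-\lambda_j)\delta_{j+1},\qquad\lambda_j=\frac{h_{j+1}}{h_j+h_{j+1}}, \tag{3}$$

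with $\lambda=0$ at the first knot and $\lambda=1$ at the last.

The matrix is twice the identity plus a tridiagonal stochastic matrix. By the Neumann series, the entries of its inverse are at most $2^{-|i-j|}$ in absolute value. If the right side of (3) vanishes for $i<j<k$, then

$$|D_j|\le2^{-(j-i)}|D_i|+2^{-(k-j)}|D_k|. \tag{4}$$

Indeed, the excess of the left side over the right is at most half the larger of its neighbouring values, and so has no positive maximum.

For a gap $I$, let $\Psi_I$ be the spline interpolant of the ramp $t\mapsto|I\cap[0,t]|$, minus that ramp. If $L$ is the linear interpolant of the data, then the spline is

$$L+\sum_I\delta_I\Psi_I. \tag{5}$$

Each $\Psi_I$ vanishes at every knot, and $|\Psi_I'|\le C2^{-k}$ on a gap $k$ places from $I$.

**Definition B.1 (Profile).** Take a locally finite set of knots in $\mathbb R\setminus\{0\}$, unbounded in both directions, and add a knot at $0$. Its *profile* $G$ is the $C^1$ piecewise cubic that vanishes at all knots, has $G'(0)=1$, is $C^2$ away from $0$, and has bounded derivative.

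The profile exists and is unique by the Neumann series, and (4) gives $|D_j|\le2^{-|j|}$. Thus $|G|_1\le C\sum_j2^{-|j|}h_j$. For Poisson knots this has all moments, and $G(\pm\infty)=0$. Reflecting the knots replaces $G(s)$ by $-G(-s)$.

### B.2 The limit process

**Definition B.2 (Loops).** Let $\mathcal N$ be a Poisson process of points $(\tau,u)\in(0,1)\times(0,\infty)$ with intensity $\mathrm d\tau\,\mathrm du$, independent of $\mathcal F$. Give each point three independent marks:

- the intersection $T$ of two independent masks;
- a unit-rate Poisson process $\Pi$ on $\mathbb R$, whose points carry independent masks;
- a standard Gaussian vector $\xi$, of the same dimension as $B$.

Let $G^a$ be the profile of the points of $\Pi$ whose mask contains $a$. The loop $\gamma\colon[-\infty,\infty]\to\mathbb R^d$ has coordinates

$$\gamma^a=u^{-1/2}(\sigma_\tau\xi)^aG^a,\qquad\gamma^{\bar a}=(q_au)^{-1}G^a\qquad\text{for }a\in T,$$

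and all other coordinates zero. Let $\Phi_\gamma$ be the map that solves the CDE along $\gamma$.

Define $\gamma^n$ in the same way, with $u^{-1/2}\sigma_\tau\xi$ replaced by $nu^{-1}Y_{\tau,\tau+u/n^2}$. Here $Y$ is constant after time $1$.

Let $1\le M\le M'<\infty$. Suppose that a random path $P$ of bounded variation has a pause for each point of $\mathcal N$ with $u\le M'$, the pauses being disjoint and ordered by $\tau$. Let $P^{[M]}$ be obtained by running the loop $\gamma$ during the pause of each point with $u\le M$.

**Lemma B.3.** *Over any family of such paths for which $\|P\|$ is tight, $\|P^{[M]}\|$ is tight uniformly in $M$. Moreover $\rho(P^{[M']},P^{[M]})\to0$ in probability as $M\to\infty$, uniformly in $M'$ and over the family. The same holds with the loops $\gamma^n$, uniformly in $n$.*

*Proof.* Given $(\tau,u)$ with $u\ge1$, the length of either kind of loop has $p$-th moment at most $Cu^{-p/2}$. Apply Lemma A.1 to the base path $P^{[M]}$, with $W$ made of the loops with $M<u\le M'$. The nonzero $e_k$ are the areas of these loops.

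Reflecting each $\Pi$ independently with probability $1/2$ preserves the law of $\mathcal N$, and multiplies the areas by independent signs. Applying (F5) to these signs,

$$\mathbb E\,\omega^p+\mathbb E\,e^{p/2}\le C\int_M^\infty u^{-p/2}\,\mathrm du\le CM^{1-p/2}. \tag{6}$$

The total length of the loops with $u\le1$ is tight, so $\|P^{[1]}\|$ is tight by Lemma A.1. The same lemma and (6), used between levels $1$ and $M$, give tightness of $\|P^{[M]}\|$. Used between levels $M$ and $M'$, they give the convergence. ∎

Let $z^{[M]}$ follow (2), but jump from $z$ to $\Phi_\gamma(z)$ at time $\tau$ for each of the finitely many points with $u\le M$.

**Lemma B.4.** *As $M\to\infty$, $z^{[M]}$ converges uniformly in probability to a càdlàg process $z^\infty$. Under the dynamics of $z^{[M]}$, the maps from the state at time $1$ back to earlier states have a common Lipschitz constant, which is tight in $M$.*

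*Proof.* Apply Lemma B.3 to the polygons of (F4), with pauses inserted. By (F1), for these paths and their reversals, we get a Cauchy estimate and a Lipschitz bound that are uniform in the mesh. For fixed $M$, the solutions outside the pauses converge to $z^{[M]}$ as the mesh vanishes, so both estimates pass to the limit. ∎

### B.3 Estimates on the sample

Write $x_n\prec y_n$ if, for every $\varepsilon>0$, with probability tending to one, $|x_n|\le n^\varepsilon y_n$ simultaneously for all values of any free indices. Call $x_n$ *negligible* if $x_n\prec n^{-K}$ for every $K$. Put

$$M_n=n^{1/10},\qquad r=n^{-1}\log^4n.$$

The *cells* are $J_k=[(k-1)/n,k/n]$. Group them into *blocks* of between $\sqrt n$ and $3\sqrt n$ consecutive cells. An *edge cell* is one within $10r$ of a block endpoint.

A *pair* consists of two points $\tau<\tau'$, each a sample time or a block endpoint. Its *width* is $u=n^2(\tau'-\tau)$, and it is *close* if $u\le M_n$. Define

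$$\kappa_k=n^{-1}+\sum u^{-1},$$

where the sum is over pairs that are not close and have both points within $2r$ of $J_k$.

**Lemma B.5.** *The following hold with probability tending to one.*

1. *Each cell contains at most $\log n$ sample times, and each gap of each channel has length at most $n^{-1}\log^2n$.*
2. *Every pair has width at least $1/\log n$.*
3. *No close pair is within $10r$ of a block endpoint, and no block contains two close pairs.*
4. *No other pair of width below $\sqrt n$ is within $10r$ of a close pair.*

*Furthermore,*

$$\sum_k\kappa_k\prec1,\qquad\sum_{\text{edge cells}}\kappa_k\prec n^{-1/2},\qquad\sum_{\text{blocks }\mathcal B}\Big(\sum_{J_k\subseteq\mathcal B}\kappa_k\Big)^2\prec M_n^{-1}. \tag{7}$$

*Proof.* Item 1 follows from Poisson tail bounds. By the Mecke formula [22, Chapter 4], pairs of sample times have intensity $\mathrm d\tau\,\mathrm du$, and a given point forms pairs with sample times at intensity at most $2n^{-1}\mathrm du$. So the expected number of violations of item 2 is $O(1/\log n)$. For items 3 and 4 it is $O(M_n\sqrt n\,r+M_n^2/\sqrt n)$.

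The same formula gives $\mathbb E\kappa_k\le Cr\log n$, which proves the first two bounds in (7).

For the third, sum $u^{-1}$ over the pairs of sample times in $\mathcal B$ that are not close. Separating identical pairs, pairs with one common point, and disjoint pairs, this sum has second moment at most

$$C\big(|\mathcal B|M_n^{-1}+|\mathcal B|n^{-1}\log^2n+|\mathcal B|^2\log^2n\big).$$

Each pair enters $O(\log^4n)$ of the $\kappa_k$, and all other pairs affect only the edge cells of $\mathcal B$. Now sum over blocks. ∎

We work on the event of Lemma B.5 from now on. Time change and Lévy's modulus of continuity give $Y_{s,t}\prec|t-s|^{1/2}$ for $|t-s|\ge n^{-3}$. Thus a gap of width $u$ has

$$\delta_I/n\prec u^{-1/2}\ \text{ in a data coordinate},\qquad\delta_I/n=(q_au)^{-1}\ \text{ in an intensity coordinate}. \tag{8}$$

### B.4 The bulk

Let $U^n$ be obtained from $X^n$ by deleting, in every coordinate, the terms of (5) whose gap is a close pair.

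**Lemma B.6.** *We have $|U^n|_{1;J_k}\prec\kappa_k^{1/2}$, and $\rho(U^n,Z)\to0$ in probability.*

*Proof.* The number of gaps within $r$ of $J_k$ is $\prec1$. For each of them, the supremum and variation of $\Psi_I$ on $J_k$ are $\prec1/n$. Every other gap is at least $\log^2n-2$ places away, so their total contribution is negligible. The first claim follows from (5) and (8).

**Intensity coordinates.** Here $L$ is increasing, and $L_t-t\prec n^{-1/2}$. The remaining terms have supremum and variation $\prec\kappa_k$ on $J_k$. By (7), the path $U^{n,\bar a}_t-t$ has variation $\prec1$ and supremum $\prec M_n^{-1/2}$. Its $3/2$-variation therefore tends to zero. By (F3) we may replace these coordinates by $t$.

**Reduction to partial sums.** Let $P$ be the polygon through the $Z_{k/n}$, and apply Lemma A.1 with $W=U^n-P$. We have $\omega_k^2\prec\kappa_k$ and $e_k\prec\kappa_k$. By (7), $\omega\to0$ and $\sum_k|e_k|\prec1$. Also

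$$e^{p/2}\le\Big(2\max_m\Big|\sum_{k\le m}e_k\Big|\Big)^{p/2-1}\sum_k|e_k|.$$

By (F4), it remains to show that the partial sums are $\prec n^{-c}$ for some $c>0$.

**Localisation.** On each block $[s,s']$, repeat the construction of $P$, $W$ and $e_k$ with two changes. As knots use only $s$, $s'$ and the observation times inside the block. As signal use $\hat Y_t=Y_s+\sigma_sB_{s,t}$. Call the results $\hat P,\hat W,\hat e_k$. They are defined whether or not the event of Lemma B.5 occurs, and $\hat e_k\prec\kappa_k$ as before.

Outside the edge cells, the change of knots has a negligible effect, by (4) applied to the difference of the slopes. The paths are linear in the signal. Within a block, the modulus of continuity and the Hölder condition on $\sigma$ give

$$(Y-\hat Y)_{t,t'}\prec n^{-\nu/2}|t'-t|^{1/2}\qquad\text{for }|t'-t|\ge n^{-3}.$$

Hence $e_k-\hat e_k\prec n^{-\nu/2}\kappa_k$ outside the edge cells. By (7), $\sum_k|e_k-\hat e_k|\prec n^{-\nu/2}$.

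**Cancellation.** Let $E_{\mathcal B}$ be the sum of the $\hat e_k$ over the block $\mathcal B=[s,s']$. Reflect the sample in this block by $t\mapsto s+s'-t$, and replace $B_{s,t}$ by $B_{s+s'-t,s'}$. This preserves their law given the signal and sample up to time $s$.

It replaces $\hat W_t$ by $-\hat W_{s+s'-t}$, and reflects the derivatives of $\hat P$ and $\hat W$ without changing their sign. So it negates $E_{\mathcal B}$, which is therefore symmetric given the past.

Consider any one entry of the matrices $E_{\mathcal B}$. Since $\cosh x\le e^{x^2/2}$, the process $\exp(\lambda\sum E_{\mathcal B}-\frac12\lambda^2\sum E_{\mathcal B}^2)$ is a supermartingale over successive blocks. Thus

$$\mathbb P\Big(\text{some partial sum exceeds }x\text{ in absolute value, and }\sum_{\mathcal B} E_{\mathcal B}^2\le y\Big)\le2e^{-x^2/(2y)}.$$

By (7), the partial sums over whole blocks are $\prec M_n^{-1/2}$. An incomplete block obeys the same bound, again by (7). ∎

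### B.5 The spikes

For a point of $\mathcal N$, put $\tau'=\tau+u/n^2$, and call $[\tau-2r,\tau'+2r]$ its *window*.

**Lemma B.7.** *The sample can be coupled with $\mathcal N$, independently of $\mathcal F$, so that with probability tending to one*

$$X^n=(\tilde U^n)^{[M_n]}+H^n.$$

*Here $\tilde U^n$ pauses on the windows of the points with $u\le M_n$, and the inserted loops are the $\gamma^n$. Both $\rho(\tilde U^n,Z)$ and $|H^n|_1$ tend to zero in probability.*

*Proof.* **Coupling.** Consider each close pair of sample times with $\tau$ more than $5r$ from the block endpoints. Record $\tau$, $u$ and the intersection of its two masks. Record also the masked sample times $t$ in $[\tau-r,\tau)$ and $(\tau',\tau'+r]$, moved to $n(t-\tau)$ and $n(t-\tau')$ respectively.

By the Mecke formula, these records have the same intensity $\Lambda$ as the corresponding points of $\mathcal N$, with $\xi$ omitted and $\Pi$ restricted to $[-nr,nr]$. In both processes, different blocks are independent.

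Any point process with $N$ points and finite intensity $\Lambda$ satisfies

$$\Lambda(E)-\mathbb E[N(N-1)]\le\mathbb P(N=1\text{ and the point lies in }E)\le\Lambda(E).$$

Apply this in each block. The total variation distance between the two processes is then at most a constant times the sum of their second factorial moments over the blocks, which is $O(M_n^2/\sqrt n)$. The excluded values of $\tau$ carry intensity $O(M_n\sqrt n\,r)$.

So with probability tending to one we may match the close pairs with the points of $\mathcal N$ having $u\le M_n$. Their number is $\prec M_n$. By Lemma B.5 their windows are disjoint, and $I=[\tau,\tau']$ is a gap of channel $a$ exactly when $a\in T$.

**Shape.** Fix such an $I$ and $a$. The neighbouring gaps have width at least $\sqrt n$. So for the ramp on $I$, equation (3) at the two ends of $I$ reads

$$2D_-+D_+=3+O(n^{-2/5}),\qquad D_-+2D_+=3+O(n^{-2/5}).$$

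Thus $D_\pm=1+O(n^{-2/5})$.

On either side of $I$, up to the last knot within distance $r$, the slopes of $\Psi_I$ and of $G^a$ solve the same homogeneous equations. That knot has index $j_0\ge\log^2n-1$, and both slopes are negligible there. By (4), the slopes differ by $O(n^{-2/5})$ throughout.

Beyond that knot, $n\Psi_I$ has negligible variation. So does $G^a$: its variation there is at most $C2^{-j_0/2}\sum_j2^{-|j|/2}h_j$, and the last series, summed over all points with $u\le M_n$, has mean $O(M_n)$. On $I$ itself, $n\Psi_I$ has variation $O(M_n/n)$.

Let $\phi$ map the window continuously and monotonically onto $[-\infty,\infty]$. Choose it to equal $n(t-\tau)$ on $[\tau-r,\tau]$, zero on $I$, and $n(t-\tau')$ on $[\tau',\tau'+r]$. Extending $G^a\circ\phi$ by zero, we have shown that

$$|n\Psi_I-G^a\circ\phi|_1\prec n^{-2/5}.$$

The amplitudes $\delta_I/n$ are those of $\gamma^n$, and are $\prec1$ by (8). So the deleted terms differ from $\sum\gamma^n\circ\phi$ by a path of variation $\prec M_nn^{-2/5}$.

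**Pauses.** On cells meeting a window, item 4 of Lemma B.5 gives $\kappa_k\prec n^{-1/2}$. By Lemma B.6, the variation of $U^n$ over all windows is $\prec M_nn^{-1/4}$. Obtain $\tilde U^n$ by setting $\mathrm dU^n$ to zero on the windows, and apply (F3) and Lemma B.6. ∎

### B.6 Convergence

Convergence is *stable* if it holds in law jointly with every $\mathcal F$-measurable random variable.

**Theorem B.8 (Dense sampling limit).** *In the setting of Sections 2 and 3, for any $t_1,\dots,t_k\in[0,1]$,*

$$(z^n_{t_1},\dots,z^n_{t_k})\to(z^\infty_{t_1},\dots,z^\infty_{t_k})\quad\text{stably}.$$

*Proof.* Use the coupling of Lemma B.7, and let $z^{n,M}$ be driven by $(\tilde U^n)^{[M]}$. By Lemma B.3, (F3) and (F1), for every $\varepsilon>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_t|z^n_t-z^{n,M}_t|>\varepsilon\Big)=0.$$

By Lemma B.4, it suffices to show that $z^{n,M}\to z^{[M]}$ stably at the given times, for fixed $M$.

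Condition on $\mathcal N$, apart from the marks $\xi$. For each of the finitely many points with $u\le M$, continuity of $\sigma$ gives

$$nu^{-1}Y_{\tau,\tau'}-u^{-1/2}\sigma_\tau\xi^n\to0\ \text{ in probability},\qquad\text{where }\xi^n=nu^{-1/2}B_{\tau,\tau'}.$$

For large $n$ the vectors $\xi^n$ are independent standard Gaussians, and their covariance with any fixed $B_t$ tends to zero. So they converge to the marks $\xi$ jointly with any finitely many values of $B$. By $L^1$ approximation this extends to any function of $B$. By conditioning on $B$, the convergence is stable.

For large $n$ the given times lie outside the windows. There $z^{n,M}$ is a finite composition of the maps $\Phi_{\gamma^n}$ and of flows driven by $\tilde U^n$ between the times $\tau$. By (F1) this is continuous in the amplitudes and in $\tilde U^n$. Since $\rho(\tilde U^n,Z)\to0$ in probability, the result follows. ∎

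## C Partially observed data

Let $Q_{ab}=\int_{\mathbb R}G^a\,\mathrm dG^b$. This variable has all moments, and is symmetric by reflection.

**Lemma C.1.** *If $a,b$ are entangled, then $\mathbb P(Q_{ab}\ne0)>0$.*

*Proof.* The integrals over the two half-lines are independent. So it suffices to show that the integral over $(0,\infty)$ is not almost surely constant. Exchanging $a$ and $b$ if needed, assume that $\mathbb P(a\in S,b\notin S)>0$.

Fix $c>0$ and a small $\varepsilon$. Consider the first three positive points of $\Pi$ whose masks meet $\{a,b\}$. With positive probability, the first is within $\varepsilon$ of $c$ and has $a$ but not $b$, whilst the other two are within $\varepsilon$ of $2c$ and have both. We may also require $\sum_j2^{-j}h_j\le K$ for the later gaps of both channels, with $K$ independent of $\varepsilon$.

At the second point, (3) and the bound $|D_{j+1}|\le|D_j|/2$ force both slopes to be $O(\varepsilon)$. So the integral beyond this point vanishes as $\varepsilon\to0$. For $c=1$, the profiles on $[0,2]$ tend to

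$$G^b(s)=s(1-s/2)^2,\qquad G^a(s)=\begin{cases}s(1-s)^2+\frac14s^2(1-s),&s\le1,\\-\frac14(s-1)(2-s)^2,&s\ge1.\end{cases}$$

These give $\int G^a\,\mathrm dG^b=\frac7{240}+\frac1{480}+\frac1{160}=\frac3{80}$. By scaling, the support of the integral contains $3c^2/80$ for every $c>0$. ∎

**Theorem C.2 (Consistency).**

1. *Suppose that $[f_\alpha,f_\beta]\equiv0$ whenever $a,b$ are entangled, $\alpha\in\{a,\bar a\}$ and $\beta\in\{b,\bar b\}$. Then $z^n_1\to z_1^\circ$ in probability. In particular this holds for every $f$ if no channels are entangled.*
2. *Suppose that $\sigma_0\sigma_0^\top$ is invertible, and that $[f_a,f_b](z_0)\ne0$ for some entangled $a,b$. Then $z_1^n$ does not converge in probability to any $\mathcal F$-measurable variable.*

*Proof.* **Part 1.** Divide $T$ into classes of channels that are always observed together. Each class $c$ has a single profile $G^c$, and channels of $T$ in different classes are entangled. Along $\gamma$ the equation therefore has the form $\mathrm dz=\sum_cV_c(z)\,\mathrm dG^c$, with commuting fields $V_c$.

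Its solution is the composition of the flows of the $V_c$ for times $G^c(s)$. These times return to zero, so $\Phi_\gamma$ is the identity and $z^\infty=z^\circ$. Stable convergence to an $\mathcal F$-measurable limit implies convergence in probability.

**Part 2.** Suppose that $z_1^n\to\zeta$ in probability, with $\zeta$ measurable with respect to $\mathcal F$. Theorem B.8 gives $z_1^\infty=\zeta$, so $z_1^{[M]}\to\zeta$ in probability.

Add to $\mathcal N$ one independent marked point, with $\tau$ uniform on $(0,\varepsilon)$ and $u$ uniform on $(R,2R)$. Let $\gamma$ be its loop. By the Mecke formula, the law of the enlarged process is absolutely continuous with respect to that of $\mathcal N$. So the terminal values computed with the extra loop also converge to $\zeta$ as $M\to\infty$.

The two solutions follow the same dynamics after $\tau$. The Lipschitz bound of Lemma B.4 now gives $\Phi_\gamma(z^\infty_\tau)=z^\infty_\tau$ almost surely. Letting $\varepsilon\to0$ gives $\Phi_\gamma(z_0)=z_0$, where $\gamma$ is built from $\eta=\sigma_0\xi$. Apply (F2), multiply by $u$ and let $R\to\infty$, to obtain

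$$\sum_{a<b,\ a,b\in T}\eta^a\eta^b\,Q_{ab}\,[f_a,f_b](z_0)=0\quad\text{almost surely}.$$

The vector $\eta$ has a density and is independent of $(T,\Pi)$, so every coefficient of this polynomial vanishes almost surely. For the given pair, $\mathbb P(a,b\in T)=q_{ab}^2>0$, and $T$ is independent of $\Pi$. This contradicts Lemma C.1. ∎

**Corollary C.3 (Limiting errors).** *The following limits hold stably, with the stated laws conditional on $\mathcal F$.*

1. *The error $\sup_t|X^{n,a}_t-Y^a_t|$ has limiting distribution function $\exp(-c\langle Y^a\rangle_1/x^2)$ for $x>0$. Here $c=\mathbb E\sup|G|^2$ for unit-rate Poisson knots.*
2. *The error $\int_0^1X^{n,a}_{0,t}\,\mathrm dX_t^{n,b}-\int_0^1Y^a_{0,t}\circ\mathrm dY_t^b$ has a symmetric Cauchy limit with scale*
$$\frac\pi2\,q_{ab}^2\,\mathbb E|Q_{ab}|\int_0^1\mathbb E_\xi\big|(\sigma_t\xi)^a(\sigma_t\xi)^b\big|\,\mathrm dt.$$
3. *If $a,b$ are entangled, then $\int_0^1X^{n,\bar a}\,\mathrm dX^{n,\bar b}-\frac12$ has a nondegenerate symmetric $1/2$-stable limit, whatever the signal.*

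*Proof.* By Lemma B.7, (6) and the convergence of the amplitudes, the first error converges to the largest value of $\sup|\gamma^a|$. By scaling, $\mathbb E\sup|G^a|^2=c/q_a^2$. So the mean number of loops with $\sup|\gamma^a|>x$ is $c\langle Y^a\rangle_1/x^2$.

For the others, apply Theorem B.8 to $\mathrm dz^1=\mathrm dX^\alpha$, $\mathrm dz^2=z^1\,\mathrm dX^\beta$. The field may be cut off for large $z^1$, as $\sup|X^n|$ is tight. Each loop with $a,b\in T$ adds to $z^2$ the symmetric jump

$$u^{-1}(\sigma_\tau\xi)^a(\sigma_\tau\xi)^bQ_{ab}\qquad\text{or}\qquad u^{-2}Q_{ab}/(q_aq_b)$$

respectively. The characteristic functions of the sums follow from the identities

$$\int_0^\infty\big(1-\cos(x/u)\big)\,\mathrm du=\tfrac\pi2|x|,\qquad\int_0^\infty\big(1-\cos(x/u^2)\big)\,\mathrm du=C|x|^{1/2}.\qquad∎$$

## D Comparison to alternative interpolation schemes

Let $Y^1,Y^2$ be standard Brownian motions on $\mathbb R$ with constant correlation $c\ne0$. Put $x_1=0$ and $x_2=x\in(0,1)$, and observe channel $a$ at the endpoints of the intervals $I_j^a=[(j+x_a)/n,(j+1+x_a)/n]$.

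A *linear shift-invariant scheme* is given by a bounded, exponentially decaying kernel $\varphi$ with integral one. Its control is defined by

$$\frac{\mathrm dX^a_t}{\mathrm dt}=\sum_{j\in\mathbb Z}n\,\varphi(nt-j-x_a)\,Y^a_{I_j^a}.$$

Let $R(y)=\int\varphi(t)\varphi(t+y)\,\mathrm dt$.

**Theorem D.1.** *For every such kernel,*

$$\int_0^1X^1_{0,t}\,\mathrm dX^2_t\to\int_0^1Y^1_{0,t}\circ\mathrm dY^2_t+c\,\chi(x)\quad\text{in }L^2,\qquad\chi(x)=(1-x)\int_0^xR-x\int_0^{1-x}R.$$

*Moreover $\chi(x)>0$ for all sufficiently small $x>0$.*

*Proof.* The left side equals $\sum_{j,k}K_{jk}Y^1_{I^1_j}Y^2_{I^2_k}$, where

$$K_{jk}=\iint_{0<s<t<n}\varphi(s-j)\varphi(t-k-x)\,\mathrm ds\,\mathrm dt.$$

The step function equal to $K_{jk}$ on $I_j^1\times I_k^2$ converges almost everywhere to $1_{\{0<s<t<1\}}$. It is dominated by an exponentially decaying function, so it converges in $L^2(\mathbb R^2)$. By continuity of double Wiener–Itô integrals, the sum minus its mean converges to the Itô integral $\int_0^1Y^1_{0,t}\,\mathrm dY_t^2$.

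The mean is $cn^{-1}\sum_j\big((1-x)K_{jj}+xK_{j,j-1}\big)$. Since $R$ is even and $\iint_{s<t+y}\varphi(s)\varphi(t)\,\mathrm ds\,\mathrm dt=\frac12+\int_0^yR$, the mean tends to $c/2+c\chi(x)$. The term $c/2$ is the Stratonovich correction.

Finally $\chi(0)=0$, and

$$\chi'(0)=R(0)-\int_0^1R=\frac12\int_0^1\|\varphi-\varphi(\cdot+y)\|_{L^2}^2\,\mathrm dy>0.\qquad∎$$

Linear interpolation gives $\chi(x)=\frac12x(1-x)(1-2x)$. Up to reparameterisation, the rectilinear control corresponds to a kernel supported on an interval shorter than $\min(x,1-x)$, and gives $\chi(x)=\frac12-x$.

For rational $x$, all observations lie on one regular grid. If a third channel is observed on that whole grid, then placing knots at row indices changes nothing.

## E The backtracking control

Let $Z$ now be any $d$-dimensional Itô process with bounded coefficients. Time may be one of its channels. Each channel is observed at finitely many stopping times, including $0$ and $1$.

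Let $\lfloor t\rfloor_a$ be the last observation time of channel $a$ not exceeding $t$, and put $\hat Z^a_t=Z^a_{\lfloor t\rfloor_a}$. Write $\mathbf e_a$ for the coordinate vectors.

**Definition E.1.** List the scalar observations after time $0$ chronologically, breaking ties by channel number, and put $x_0=Z_0$. If observation $i$ is of channel $a$ at time $t$, and that channel was previously observed at time $s$, put

$$\Delta_i=Z^a_{s,t}\,\mathbf e_a,\qquad x_i=x_{i-1}+\Delta_i,\qquad y_i=\hat Z_s.$$

The *backtracking control* is the polygon through $x_0,y_1,x_1,y_2,x_2,\dots$.

Along the two segments of update $i$,

$$\int X\wedge\mathrm dX=x_{i-1}\wedge y_i+y_i\wedge x_i=y_i\wedge\Delta_i. \tag{9}$$

**Theorem E.2.** *Take any sequence of such sampling patterns in which, with probability tending to one, every gap of every channel is at most $h=1/n$. Let $z^{\mathrm{back}}$ be the terminal value of (1) under the backtracking control. Then for every $\varepsilon>0$,*

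$$n^{1/2-\varepsilon}\,|z^{\mathrm{back}}-z_1^\circ|\to0\quad\text{in probability}.$$

*Proof.* By adding an observation whenever a gap reaches $h$, we may assume that the bound on the gaps always holds. Put $F^a_t=\hat Z_{\lfloor t\rfloor_a}$, which is adapted and càdlàg.

For $0\le k<n$, let $\Gamma_k$ run straight from $Z_{kh}$ to $\hat Z_{kh}$, then through the updates with times in $(kh,(k+1)h]$, and then straight to $Z_{(k+1)h}$. Consecutive connecting segments retrace each other. So solving the CDE along $\Gamma_0,\dots,\Gamma_{n-1}$ gives $z^{\mathrm{back}}$.

**Local size.** We claim that $\|\Gamma_k\|\prec h^{1/2}$. Let $o$ be the $p$-variation of $Z$ on $[(k-3)h,(k+1)h]\cap[0,1]$, so that $o\prec h^{1/2}$ by (F4). Each coordinate of the sequence $(x_i)$ visits values of that coordinate of $Z$ in chronological order. The part of this sequence used below therefore has $p$-variation at most $Co$.

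Call the *stretch* of update $i$ the part of this sequence from the previous update of the same channel, or from $x_0$, up to $x_i$. It contains $y_i$ and $x_{i-1}$, and the stretches of one channel do not overlap. So the $p$-th powers of the lengths of the updates in $\Gamma_k$ sum to at most $Co^p$. By Chen's relation, it remains only to bound the $p/2$-variation of the area between the vertices $x_i$.

By (9), twice the area from $x_i$ to $x_j$ is $\sum_{i<l\le j}(y_l-x_i)\wedge\Delta_l$. Suppose that channel $a$ has updates in this range, that the first is $l_0$, and that their gaps make up $[s,s']$. Their contribution is

$$\int_s^{s'}F^a_{s,u}\wedge\mathbf e_a\,\mathrm dZ_u^a+(y_{l_0}-x_i)\wedge\mathbf e_a\,Z^a_{s,s'}.$$

Disjoint ranges $(i,j]$ give non-overlapping intervals $[s,s']\subseteq[(k-1)h,(k+1)h]$. So the first term has $p/2$-variation $O(h)$ in every $L^m$, by (F6) for the martingale part and a direct bound for the drift.

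In the second term, both $y_{l_0}$ and $x_i$ lie in the stretch of $l_0$, and disjoint ranges have different $l_0$. By Cauchy–Schwarz, its $p/2$-variation is at most $Co^2$. A union bound over $k$ proves the claim.

**Area error.** Let $e_k$ be the area of $\Gamma_k$ minus $A^Z_{kh,(k+1)h}$. For $t=jh$, (9) gives

$$2\sum_{k<j}e_k=\sum_a\int_0^t(F_u^a-Z_u)\wedge\mathbf e_a\,\mathrm dZ_u^a+\sum_a(\hat Z_t-F_t^a)\wedge\mathbf e_a\,(Z_t^a-\hat Z^a_t).$$

In every $L^m$, the integrands are $O(h^{1/2})$ and the last sum is $O(h)$. The Burkholder–Davis–Gundy inequality and a union bound give

$$\sum_{j\le k<j'}e_k\prec h\sqrt{j'-j}.$$

Thus $e_k\prec h$, and for $1<q<2$ the partial sums have $q$-variation $\prec h^{1-1/q}$.

**Propagation.** Let $\zeta_k$ be the hidden state after $\Gamma_0,\dots,\Gamma_{k-1}$, and put $\eta_k=\Xi_{kh}(\zeta_k)$. Then $\eta_0=z_1^\circ$ and $\eta_n=z^{\mathrm{back}}$. Define

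$$V_t^{\alpha\beta}=\big(D\Xi_t\,[f_\alpha,f_\beta]\big)\circ\Xi_t^{-1}.$$

The path $\Gamma_k$ has the same increment as $Z$ on $[kh,(k+1)h]$. Start both equations at $\zeta_k$, compare them by (F2), and apply $\Xi_{(k+1)h}$. Using (F4) and (F7),

$$\eta_{k+1}-\eta_k-\sum_{\alpha<\beta}V^{\alpha\beta}_{(k+1)h}(\eta_k)\,e_k^{\alpha\beta}\prec h^{3/2}.$$

In particular $\eta_{k+1}-\eta_k\prec h$. By (F7), the sequence $V_{(k+1)h}(\eta_k)$ therefore has supremum and $p$-variation $\prec1$. If $1/p+1/q>1$, then Young's inequality for sums gives

$$\eta_n-\eta_0\prec h^{1-1/q}+h^{1/2}.$$

Any $q<2$ is admissible once $p$ is close enough to $2$. ∎

**Remark E.3.** The argument of Clark and Cameron [7] shows that the exponent is optimal. Observe a planar Brownian motion at the times $k/n$. Then $\int_0^1B^1\,\mathrm dB^2$ is a function of the samples plus the sum of the $n$ Lévy areas between them. This sum is symmetric given the samples, and after multiplication by $\sqrt n$ it converges in law to $N(0,1/4)$. So every estimator has error at least of order $n^{-1/2}$, with probability bounded below. The same is true after cutting off the vector field at a large radius.
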